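\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newcommand{\pr}{{\bf P}}
\newcommand{\exn}{{\bf E}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\om}{\omega}
\newcommand{\te}{\theta}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\mathop{\rm tr}}

\newtheorem{theo}{Theorem}
\newtheorem{lemo}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rema}{Remark}

\title{On exact large deviation asymptotics for self-normalized sums of random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact large deviation asymptotics for the upper tail of Hotelling's $T^2$ statistic, in any fixed dimension~$d$, for every distribution that assigns zero mass to all hyperplanes. This is precisely the condition under which the statistic is almost surely defined. No moments are assumed, and the dominating point need not be unique or non-degenerate. For distributions with a density, the relative error of the approximation is $O(n^{-1}\ln^4 n)$. Under uniform tightness and absolute continuity conditions on the rescaled one-dimensional projections, the approximation remains valid for $d=o(n^{1/2}/\ln^2 n)$. The result shows that, for $d\ge2$, heavy tails can change the order of the pre-exponential factor. For densities of order $\|x\|^{-d-\al}$ at infinity (with a continuous positive angular part) and a unique non-degenerate dominating point, the classical factor $n^{-1/2}$ is correct only when $\al>1$. It must be multiplied by $(\ln n)^{(d-1)/2}$ in the Cauchy case $\al=1$, and by an explicit positive power of $n$ when $\al<1$.

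\medskip
{\em AMS Mathematics Subject Classification:} 60F10, 60G50, 62H10.

\medskip
{\em Key words and phrases:} self-normalized sums, Hotelling's statistic, exact large deviation asymptotics, saddlepoint approximation, heavy tails.
\end{abstract}

\section{Introduction}
\label{S1}

Let $X,X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) column vectors in $\R^d$, $d\ge1$, and put
\[
S_n:=\sum_{j=1}^nX_j,\qquad V_n:=\sum_{j=1}^nX_jX_j^\top,\qquad
W_n:=\bigl(n^{-1}S_n^\top V_n^{-1}S_n\bigr)^{1/2},\quad n>d.
\]
The self-normalized sum $W_n$ takes values in $[0,1]$, and Hotelling's statistic equals $T_n^2=(n-1)W_n^2/(1-W_n^2)$. Our standing assumption is that
\begin{align}
\label{H}
\pr(\ip{\te}{X}=x)=0\quad\mbox{for all $\te\in\R^d\setminus\{0\}$ and $x\in\R$.}
\end{align}
It holds if and only if the sample covariance matrix is a.s.\ invertible for $n>d$, that is, if and only if $T_n^2$ is a.s.\ defined.

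We study the large deviation (LD) probabilities $\pr(W_n\ge z)$. For a non-degenerate random variable $\eta$, let $z^*(\eta):=|\exn\eta|(\exn\eta^2)^{-1/2}$ if $\exn\eta^2<\infty$, and $z^*(\eta):=0$ otherwise. The LD range is
\[
z^*<z<1,\qquad z^*:=\sup_{\te\ne0}z^*(\ip{\te}{X}).
\]
In particular, $z^*=0$ when $\exn X=0$. With $a:=1-z^2$ and $\xi(\te):=(1-\ip{\te}{X})^2$, set
\begin{gather*}
\psi(\te,t):=\exn e^{-t\xi(\te)},\qquad \la(\te,t):=-ta-\ln\psi(\te,t),\\
\La(\te):=\sup_{t\ge0}\la(\te,t),\qquad \La_*:=\inf_{\te\in\R^d}\La(\te).
\end{gather*}
We suppress the dependence of these quantities on $z$.

That self-normalization can replace moment conditions in the LD theory was discovered by Shao. In our notation and under~\eqref{H}, Theorem~1.1 of~\cite{Sh97}, applied to $X$ and $-X$, reads as follows.

\begin{theo}
\label{T_Shao}
If $d=1$ and either $\exn X=0$ or $\exn X^2=\infty$, then $n^{-1}\ln\pr(W_n\ge z)\to-\La_*$ for any $z\in(0,1)$.
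\end{theo}

For $d=1$, exact asymptotics are known as well. Jing, Shao and Zhou~\cite{JSZ04} derived a saddlepoint approximation for Student's statistic without moment conditions, assuming that a power of the characteristic function of $(X,X^2)$ is integrable. K.~Borovkov~\cite{Bo25}, whose paper is our starting point, recast Shao's problem as an LD problem for the planar random walk with jumps $(X,|X|^p)$, $p>1$. Using~\cite{BoMo92}, he obtained exact asymptotics when the dominating point is unique and non-degenerate, and he proposed treating random vectors by a similar reduction. In both papers the pre-exponential factor is of order $n^{-1/2}$, however heavy the tails of~$X$.

Much less is known for $d\ge2$. Dembo and Shao~\cite{DeSh06} obtained logarithmic asymptotics for $T_n^2$ when $X$ is in the generalized domain of attraction of the normal law. The relative accuracy of the chi-square approximation in the zone $z=o(n^{-1/3})$ was established in~\cite{LiSh13} under a moment of order $3+\de$, and recently in~\cite{JLWZ26} under the third moment (see also~\cite{LSSX26}). For fixed~$z$, the general results on exact asymptotics, such as those in~\cite{BoMo92,ChLa00}, would have to be applied to the walk with jumps $(X,XX^\top)$. Two obstacles then arise. First, the LD upper bound for closed sets, which always holds in the plane~\cite{Mo14}, can fail in higher dimensions~\cite{Di91,Mo14}. Second, the relevant Cram\'er transform has density proportional to $e^{-t(1-\ip{\te}{x})^2}$. It damps one direction only, so the transformed jumps need not even have a finite mean.

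In the present paper we solve the multivariate problem under assumption~\eqref{H} alone. Let $K:=\{\te:\La(\te)\le\La_*+1\}$. We will see that, for $\te\in K$, the function $\la(\te,\cdot)$ has a unique maximum point $t(\te)>0$. Denote by $\pr_\te$ the probability under which $X,X_1,X_2,\ldots$ are i.i.d.\ with
\begin{align}
\label{tilt}
\pr_\te(X\in dx)=\frac{e^{-t(\te)(1-\ip{\te}{x})^2}}{\psi(\te,t(\te))}\,\pr(X\in dx),
\end{align}
and put $\sigma^2(\te):=\mbox{Var}_\te\,\xi(\te)$ and $D_n(\te):=\exn_\te\sqrt{\det V_n}$. Our main result, Theorem~\ref{T_main}, states that for $z\in(z^*,1)$ the probability $\pr(W_n\ge z)$ is asymptotically equivalent to
\begin{align}
\label{Q}
Q_n(z):=\int_K\frac{e^{-n\La(\te)}}{t(\te)\sigma(\te)\sqrt{2\pi n}}
\Bigl(\frac{t(\te)}{\pi}\Bigr)^{d/2}D_n(\te)\,d\te .
\end{align}
The first factor in the integrand is the Bahadur--Rao approximation~\cite{BaRa60} for the lower tail of a sum of $n$ copies of~$\xi(\te)$. The factor $D_n(\te)$ involves no rare events. It accounts for the directions that~\eqref{tilt} does not damp. Theorem~\ref{T_rate} bounds the relative error by $O(d^2n^{-1}\ln^4n)$ for $d\le n^{1/2}/\ln^2n$, under uniform tightness and absolute continuity conditions on the rescaled projections of~$X$.

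The second obstacle turns out to affect the answer. Suppose that $d\ge2$, that $X$ has a density of order $\|x\|^{-d-\al}$ in the sense of~\eqref{R} below, and that $\La$ has a unique non-degenerate minimum. We deduce from~\eqref{Q} that
\[
\pr(W_n\ge z)\sim \frac{Ce^{-n\La_*}}{\sqrt n}\times
\left\{\begin{array}{ll}
1,&\al>1,\\
(\ln n)^{(d-1)/2},&\al=1,\\
n^{(d-1)(1-\al)/(2+2\al)},&0<\al<1.
\end{array}\right.
\]
Thus the order $n^{-1/2}$ found in~\cite{JSZ04,Bo25} does not extend to Hotelling's statistic without a tail condition. Distributions violating~\eqref{H}, such as lattice ones, and normalizations with $p\ne2$ are not considered here.

The proof rests on an exact representation of the smoothed distribution function of $W_n^2$ as a mixture of quantities related to univariate i.i.d.\ sums. Its ingredients have precedents. Gaussian integration over $\te$ is the method of mixtures~\cite{PKL07}. Determinant weights of the Kac--Rice type occur in the theory of minimum contrast estimators~\cite{Sk90,JeWo98}, and the probabilistic use of the Cauchy--Binet formula is familiar from volume sampling~\cite{DeWa18}. In the moderate deviation zone, \cite{JLWZ26} averages univariate tails over directions and then inverts an Abel transform. Our main observation is that the total mass of the mixing measure can be bounded without any information on the tails of~$X$.

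Section~\ref{S2} derives the representation. Section~\ref{S3} proves the exact asymptotics. Section~\ref{S4} evaluates the pre-exponential factor.

\section{Reduction to a mixture of univariate LD problems}
\label{S2}

Let $\xi_j(\te):=(1-\ip{\te}{X_j})^2$ and $R_n:=n(1-W_n^2)$. Completing the square gives
\begin{align}
\label{square}
L_n(\te):=\sum_{j=1}^n\xi_j(\te)=R_n+(\te-V_n^{-1}S_n)^\top V_n(\te-V_n^{-1}S_n).
\end{align}
Hence $\{W_n\ge z\}=\{R_n\le na\}=\bigcup_\te\{L_n(\te)\le na\}$.

To treat fixed and growing dimensions together, we use the following framework. Let $\cC$ be a weakly compact set of atomless distributions on~$\R$. We write $\eta\in\cC$ when the law of $\eta$ is in~$\cC$. A random vector $X$, of any dimension, is said to be {\em of class}~$\cC$ if, for each $\te\ne0$, some non-zero multiple of $\ip{\te}{X}$ belongs to~$\cC$. Such a vector satisfies~\eqref{H}. Conversely, any $X$ satisfying~\eqref{H} is of class
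\[
\cC_X:=\{\mbox{law of }\ip{u}{X}:\|u\|=1\}.
\]
We call $\cC$ {\em uniformly absolutely continuous} (u.a.c.) if $\sup_{\eta\in\cC}\pr(\eta\in B)\to0$ as the Lebesgue measure $|B|$ tends to zero. If $X$ has a density, then $\cC_X$ is u.a.c., because the set $\{x:\|x\|\le r,\ \ip{u}{x}\in B\}$ has volume at most $(2r)^{d-1}|B|$.

Until the end of Section~\ref{S3}, we fix $\cC$ and numbers $z_1,z_2$ with
\begin{align}
\label{range}
\sup_{\eta\in\cC}z^*(\eta)<z_1\le z_2<1,
\end{align}
and assume that $X$ is of class $\cC$ and $z\in[z_1,z_2]$. Unless stated otherwise, the positive constants $c,C$, the constants in $O(\cdot)$ and the meaning of ``large~$n$'' depend only on $\cC,z_1,z_2$. In particular, they do not depend on~$d$.

\begin{lemo}
\label{L_rate}
There is a constant $\tau\ge1$ with the following properties.

{\rm (i)} The function $\La:\R^d\to(0,\infty]$ is continuous, $0<\La_*\le\tau$, and $K$ is a compact set not containing the origin.

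{\rm (ii)} For $\te\in K$, the function $\la(\te,\cdot)$ has a unique maximum point $t(\te)$ on $[0,\infty)$, and $t(\te)\in[1/\tau,\tau]$. The functions $t(\cdot)$ and $\sigma(\cdot)$ are continuous on~$K$, and
\[
\exn_\te\xi(\te)=a,\qquad \psi(\te,t(\te))\ge c,\qquad
\exn_\te e^{\xi(\te)/\tau}\le C,\qquad \sigma(\te)\ge c .
\]

{\rm (iii)} For $\te\notin K$, one has $\max_{t\in[1/\tau,\tau]}\la(\te,t)\ge\La_*+1/2$.

{\rm (iv)} For any $0<\de<U<\infty$ there is a constant $c_{\de,U}>0$ such that $|\exn_\te e^{i\om\xi(\te)}|\le1-c_{\de,U}$ for $\te\in K$ and $\de\le|\om|\le U$. If $\cC$ is u.a.c., one can take $U=\infty$.
\end{lemo}

\noindent
{\em Proof.} Consider triples $p=(a,\rho,\eta)\in[1-z_2^2,1-z_1^2]\times\R\times\cC$. For such a triple, put $\xi:=(1-\rho\eta)^2$,
\[
\la_p(t):=-\ln\exn e^{-t(\xi-a)},\qquad \La_p:=\sup_{t\ge0}\la_p(t).
\]
Each function $\la(\te,\cdot)$ is one of the $\la_p$. The function $\la_p(t)$ is continuous in $(p,t)$ and concave in~$t$. Further, $\pr(\xi=a)=0$, and $\exn\xi\ge1-z^*(\eta)^2>a$ by~\eqref{range}.

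If $\pr(\xi<a)=0$, then $\la_p(t)\to\infty$ as $t\to\infty$, so that $\La_p=\infty$. This includes the case $\rho=0$. The set $O:=\{p:\pr(\xi<a)>0\}$ is open. For $p\in O$, the function $\la_p$ is strictly concave, $\la_p(0)=0$, $\la_p'(0+)=\exn\xi-a>0$ and $\la_p(\infty)=-\infty$. It therefore has a unique maximum point $t_p\in(0,\infty)$, and $\La_p>0$. By concavity, $t_p$ and $\La_p$ are continuous on~$O$. Since $\La_p$ is lower semicontinuous and is infinite outside~$O$, it is continuous everywhere as a map into $(0,\infty]$.

If $x\ne0$ is in the support of $\eta$, then $(a,1/x,\eta)\in O$. Thus $\inf_\rho\La_{(a,\rho,\eta)}$ is a finite upper semicontinuous function of $(a,\eta)$. By compactness it is bounded by a constant~$C_0$, whence $\La_*\le C_0$. Compactness and the absence of atoms also give
\begin{align}
\label{small}
\sup_{\eta\in\cC}\pr(|\eta|\le r)\to0\quad\mbox{as }r\to0 .
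\end{align}
So there is a constant $\rho_0$ such that $\la_p(1)>C_0+1$ for $|\rho|>\rho_0$. It follows that $O_0:=\{p:\La_p\le C_0+1\}$ is a compact subset of~$O$. Applying these facts also to the class $\cC_X$, we obtain~(i) and the continuity of $t(\cdot)$ on~$K$.

Points $\te\in K$ correspond to triples in~$O_0$. On this set, $t_p$ and $|\rho|$ are bounded away from zero and infinity, and $\exn e^{-t_p\xi}=e^{-\La_p-t_pa}\ge c$. The law of $\xi$ tilted by $e^{-t_p\xi}$ is atomless and weakly continuous in~$p$. Its mean is $a$ because $\la_p'(t_p)=0$, and its exponential moment of order $t_p$ is $1/\exn e^{-t_p\xi}\le C$. Its variance is therefore continuous and positive. This proves~(ii) for all large~$\tau$. The first claim in~(iv) follows as well, since the tilted laws form a compact family of non-lattice distributions.

As $\tau\uparrow\infty$, the continuous functions $\min\{C_0+1,\max_{t\in[1/\tau,\tau]}\la_p(t)\}$ increase to the continuous function $\min\{C_0+1,\La_p\}$. They equal the limit when $|\rho|>\rho_0$, so the convergence is uniform by Dini's theorem. For $\te\notin K$ the limit is at least $\La_*+1$, which gives~(iii).

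Finally, let $\cC$ be u.a.c. Then the tilted laws of $\xi$, $p\in O_0$, are u.a.c.\ too: the tilting density is bounded, $|\rho|\ge c$, and $|\{x:(1-x)^2\in B\}|\le2|B|^{1/2}$. Choose a constant $M$ such that all these laws give mass at least $3/4$ to $[0,M]$. Suppose that $|\exn_\te e^{i\om\xi(\te)}|\ge1-\gamma$ with $|\om|\ge1$. By Markov's inequality, for some $x_0$ the set
\[
\{x\in[0,M]:1-\cos(\om x-x_0)\le4\gamma\}
\]
has mass at least~$1/2$. Its Lebesgue measure is at most $C\gamma^{1/2}$, so $\gamma\ge c$. Lemma~\ref{L_rate} is proved. \hfill$\Box$

\medskip

We will need a crude lower bound. Let $\te$ be a minimum point of~$\La$. By Lemma~\ref{L_rate}(ii) and the Berry--Esseen inequality, there is a constant $M$ such that $\pr_\te(-M\le L_n(\te)-na\le0)\ge n^{-1/2}$ for large~$n$. Hence
\begin{align}
\label{lower}
\pr(W_n\ge z)&\ge\pr(L_n(\te)\le na)\notag\\
&=e^{-n\La_*}\exn_\te\bigl(e^{t(\te)(L_n(\te)-na)};L_n(\te)\le na\bigr)
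\ge cn^{-1/2}e^{-n\La_*}.
\end{align}

Now we construct the mixture. For $\te\notin K$, let $t(\te)$ be the maximum point of $\la(\te,\cdot)$ on $[1/\tau,\tau]$; it is unique and continuous in~$\te$. Then $\pr_\te$ and $D_n(\te)$ are defined for all~$\te$. The function $\la(\te):=\la(\te,t(\te))$ equals $\La(\te)$ on $K$ and is at least $\La_*+1/2$ outside~$K$. For $v\in\R^d$, put
\[
q=q(\te,v):=\exn_\te e^{-\ip{v}{X}^2}.
\]
Let $\pr_{\te,v}$ be the probability under which $X,X_1,X_2,\ldots$ are i.i.d.\ with the law $q^{-1}e^{-\ip{v}{x}^2}\pr_\te(X\in dx)$.

The mixing variable is $\zeta=(\te,v,x_1,\ldots,x_d)\in(\R^d)^{d+2}$. Set $y=y(\zeta):=\sum_{j\le d}(1-\ip{\te}{x_j})^2$ and
\[
\mu(d\zeta):=\pi^{-d/2}\det(x_1,\ldots,x_d)^2\,d\te\,dv\prod_{j=1}^de^{-\ip{v}{x_j}^2}\pr(X\in dx_j).
\]
The determinant here is a.s.\ non-zero by~\eqref{H}. When $e^{-ty}$ is integrated against~$\mu$, each of the two Gaussian integrals, in $\te$ and in~$v$, cancels one power of its absolute value. Therefore
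\begin{align}
\label{mass}
\int e^{-ty}\mu(d\zeta)=(\pi/t)^{d/2},\quad t>0,
\end{align}
{\em whatever the distribution of~$X$}. This identity takes the place of moment conditions. With $N:=n-d$, the mixing measure is
\[
M_n(d\zeta):=\binom nd e^{-N\la(\te)+t(\te)(da-y)}q^N\mu(d\zeta).
\]
Lemma~\ref{L_rate} yields
\begin{align}
\label{Mbound}
M_n(d\zeta)\le(Cn)^de^{-n\La_*}e^{-N(\la(\te)-\La_*)}q^Ne^{-y/\tau}\mu(d\zeta).
\end{align}
By~\eqref{mass}, the total mass of $M_n$ is thus at most $(Cn)^de^{-n\La_*}$.

Let $\Phi$ be the standard normal distribution function. For $\ep\in(0,1]$ and $|\beta|\le1$, introduce
\[
F_\beta(r):=\Phi\Bigl(\frac{\beta-r}{\ep}\Bigr),\qquad
H(s):=\Bigl(\frac s\pi\Bigr)^{d/2}\frac{e^{\beta s+\ep^2s^2/2}}{s},\quad \mbox{Re}\,s>0,
\]
using the principal branch of the power.

\begin{lemo}
\label{L_mix}
The $\te$-marginal of $M_n$ has density $e^{-n\la(\te)}D_n(\te)$. Moreover,
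\begin{align}
\label{repr}
\exn F_\beta(R_n-na)=\int\Psi(\zeta)M_n(d\zeta),
\end{align}
where, with $\varphi_{\te,v}(\om):=\exn_{\te,v}e^{-i\om\xi(\te)}$,
\[
\Psi(\zeta):=\frac1{2\pi}\int_\R H(t(\te)+i\om)e^{-i\om(y-na)}\varphi_{\te,v}(\om)^N d\om .
\]
\end{lemo}

\noindent
{\em Proof.} Write $\sqrt{\det V_n}=\det V_n\cdot(\det V_n)^{-1/2}$. Expand the first factor by the Cauchy--Binet formula and express the second as a Gaussian integral:
\[
\sqrt{\det V_n}=\pi^{-d/2}\sum_{j_1<\cdots<j_d}\det(X_{j_1},\ldots,X_{j_d})^2\int_{\R^d}\prod_{j=1}^ne^{-\ip{v}{X_j}^2}dv .
\]
Let $h(\te,r)\ge0$ be measurable. By exchangeability, all the $\binom nd$ terms contribute equally to the expectation below. Take the term with indices $1,\ldots,d$, condition on $X_1,\ldots,X_d$ and change the law of the other $N$ vectors to~$\pr_{\te,v}$. Since $\psi(\te,t(\te))=e^{-\la(\te)-t(\te)a}$, we get
\begin{multline}
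\label{mix}
\int_{\R^d}\exn\Bigl[\sqrt{\det V_n}\,e^{-t(\te)(L_n(\te)-na)}h(\te,L_n(\te)-na)\Bigr]d\te\\
=\int\exn_{\te,v}h(\te,y+L_N(\te)-na)\,M_n(d\zeta).
\end{multline}
Taking $h$ to depend on $\te$ only proves the first claim. As $M_n$ is finite, \eqref{mix} extends to all bounded measurable~$h$, with absolutely convergent integrals.

For $\mbox{Re}\,s>0$, one has $\int F_\beta(r)e^{sr}dr=s^{-1}e^{\beta s+\ep^2s^2/2}$ and, by~\eqref{square},
\[
e^{-sR_n}=(s/\pi)^{d/2}\sqrt{\det V_n}\int_{\R^d}e^{-sL_n(\te)}d\te .
\]
Fourier inversion and Fubini's theorem now give
\[
F_\beta(R_n-na)=\sqrt{\det V_n}\int_{\R^d}g(L_n(\te)-na)\,d\te,
\]
where
\[
g(r):=\frac1{2\pi}\int_\R H(t+i\om)e^{-(t+i\om)r}d\om .
\]
By Cauchy's theorem, $g$ does not depend on the choice of $t>0$. So we may take $t=t(\te)$ separately for each~$\te$. The function
\[
h(\te,r):=e^{t(\te)r}g(r)=\frac1{2\pi}\int_\R H(t(\te)+i\om)e^{-i\om r}d\om
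\]
is bounded, and substituting it into~\eqref{mix} yields~\eqref{repr}. \hfill$\Box$

\begin{rema}
\rm
The lemma shows that $D_n(\te)<\infty$ for almost all $\te$ and that the integral~\eqref{Q} is finite, although $\exn\sqrt{\det V_n}$ may well be infinite.
\end{rema}

\section{Exact asymptotics}
\label{S3}

We will evaluate~\eqref{repr} in two settings at once.

\medskip
\noindent
{\bf Case 1.} The dimension $d$ and $\ep\in(0,1]$ are fixed.

\medskip
\noindent
{\bf Case 2.} The class $\cC$ is u.a.c., $d\le n^{1/2}/\ln^2n$ and $\ep=n^{-2}$.

\medskip
In both cases, $d\le n^{1/2}/\ln^2n$ and $\ep\ge n^{-2}$ for large~$n$. (In Case~1, ``large'' may depend on $d$ and~$\ep$.) We write $t,\sigma,\xi$ for $t(\te),\sigma(\te),\xi(\te)$.

First we localize the mixture. For a constant $A\ge1$, let
\[
\ell:=Ad\ln n,\qquad \cG:=\{\zeta:\te\in K,\ y\le\ell,\ q\ge1-\ell/n\}.
\]
For large $n$ we have $N\ge n/2$. Consider the right-hand side of~\eqref{Mbound}. If $\te\notin K$, then $e^{-N(\la(\te)-\La_*)}\le e^{-n/4}$. If $y>\ell$, then $e^{-y/\tau}\le e^{-\ell/(2\tau)}e^{-y/(2\tau)}$. If $q<1-\ell/n$, then $q^N\le e^{-\ell/2}$. In view of~\eqref{mass}, we can fix $A$ so that, for large~$n$,
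\begin{align}
\label{bad}
M_n(\cG^c)\le(Cn)^de^{-n\La_*}\bigl(e^{-n/4}+e^{-\ell/(2\tau)}+e^{-\ell/2}\bigr)\le n^{-8d}e^{-n\La_*}.
\end{align}

Next put
\begin{align}
\label{Htilde}
\widetilde H(\om):=\frac{H(t+i\om)}{H(t)}=\Bigl(1+\frac{i\om}t\Bigr)^{d/2-1}e^{i\om(\beta+\ep^2t)-\ep^2\om^2/2}.
\end{align}
Then $|\widetilde H(\om)|\le(1+\tau^2\om^2)^{d/4}e^{-\ep^2\om^2/2}$. Hence, for large~$n$,
\begin{align}
\label{Hint}
\int_\R|\widetilde H(\om)|\,d\om\le\ep^{-1-d/2}(Cd)^{d/4}\le n^{4d}.
\end{align}
Since $H(t)\le C^d$, it follows that $|\Psi|\le n^{5d}$ everywhere. By~\eqref{bad}, the set $\cG^c$ contributes at most $n^{-3}e^{-n\La_*}$ to~\eqref{repr}.

On $\cG$ we have the following local limit theorem. Its proof follows the usual Fourier route (cf.~\cite{St67}).

\begin{lemo}
\label{L_loc}
Uniformly in $\zeta\in\cG$, $z\in[z_1,z_2]$ and $|\beta|\le1$,
\[
\Psi(\zeta)=\frac{H(t)}{\sigma\sqrt{2\pi n}}\,(1+O(\Delta_n)),
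\]
where $\Delta_n\to0$ in Case~$1$ and $\Delta_n=d^2n^{-1}\ln^4n$ in Case~$2$.
\end{lemo}

\noindent
{\em Proof.} Let $n$ be so large that $\ell/n\le1/2$. The density $f:=q^{-1}e^{-\ip{v}{X}^2}$ satisfies $|f-1|\le1$ and
\[
\exn_\te|f-1|=2\exn_\te(1-f)^+\le2(1-q)\le2\ell/n .
\]
So $\varphi:=\varphi_{\te,v}$ differs from $\exn_\te e^{-i\om\xi}$ by at most $2\ell/n\to0$. For large $n$, the bounds of Lemma~\ref{L_rate}(iv) therefore hold for $\varphi$ with $c_{\de,U}/2$ in place of $c_{\de,U}$. Also, $\exn_{\te,v}e^{\xi/\tau}\le C$ and, for $k=1,2$,
\[
|\exn_{\te,v}\xi^k-\exn_\te\xi^k|
\le\frac{2\ell}n(2\tau\ln n)^k+\exn_\te(\xi^k;\xi>2\tau\ln n)
\le\frac{Cd\ln^{k+1}n}{n}.
\]
As $\exn_\te\xi=a$ and $0\le y\le\ell$, we conclude that
\begin{align}
\label{moments}
y-na+N\exn_{\te,v}\xi=O(d\ln^2n),\qquad
N\,\mbox{Var}_{\te,v}\xi=n\sigma^2+O(d\ln^3n).
\end{align}

For a small constant $\de>0$ and $|\om|\le\de$, expand $\ln\varphi(\om)$ to the third order, with remainder $O(\om^4)$. The terms of odd order are purely imaginary. By~\eqref{Htilde}, the real and imaginary parts of $\ln\widetilde H(\om)$ are $O(d\om^2)$ and $O(d|\om|)$, respectively. Together with~\eqref{moments}, this gives
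\[
\widetilde H(\om)e^{-i\om(y-na)}\varphi(\om)^N=\exp\{-n\sigma^2\om^2/2+r_1+ir_2\}
\]
with real $r_1,r_2$ such that
\[
|r_1|\le C(d\om^2\ln^3n+n\om^4),\qquad |r_2|\le C(d|\om|\ln^2n+n|\om|^3).
\]
If $\de$ is small enough and $n$ is large, then $|r_1|\le n\sigma^2\om^2/4$. The integrand takes conjugate values at $\pm\om$, so only its real part matters. Using $|e^{r_1}\cos r_2-1|\le(|r_1|+r_2^2)e^{|r_1|}$, we obtain
\[
\frac1{2\pi}\int_{-\de}^\de\widetilde H(\om)e^{-i\om(y-na)}\varphi(\om)^Nd\om
=\frac{1+O(d^2n^{-1}\ln^4n)}{\sigma\sqrt{2\pi n}}.
\]

It remains to bound $\int_{|\om|>\de}|\widetilde H||\varphi|^Nd\om$. In Case~2, by~\eqref{Hint}, this integral is at most $n^{4d}(1-c)^N\le e^{-cn/4}$ for large~$n$.

In Case~1, the part over $\de<|\om|\le U$ is exponentially small for any fixed~$U$. Let $k:=\lfloor N/2\rfloor$. The function $|\varphi|^{2k}$ is a characteristic function, and $(1-|\om|/\de)^+$ has a non-negative Fourier transform. Hence, for any $u\in\R$,
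\[
\int\Bigl(1-\frac{|\om-u|}\de\Bigr)^+|\varphi(\om)|^{2k}d\om
\le\int\Bigl(1-\frac{|\om|}\de\Bigr)^+|\varphi(\om)|^{2k}d\om\le\frac C{\sqrt n},
\]
where we used that $|\varphi(\om)|\le e^{-c\om^2}$ for $|\om|\le\de$. So the integral of $|\varphi|^N$ over any interval of length $\de$ is $O(n^{-1/2})$. Summing over such intervals and using the bound for $|\widetilde H|$ stated after~\eqref{Htilde}, we see that the part over $|\om|>U$ is at most $\gamma(U)n^{-1/2}$. Here $\gamma(U)$ does not depend on $n$ and tends to zero as $U\to\infty$. Lemma~\ref{L_loc} is proved. \hfill$\Box$

\medskip

Now let $B(\te):=(t/\pi)^{d/2}/(t\sigma\sqrt{2\pi n})$ for $\te\in K$. Then $B\le C^d$ and, by Lemma~\ref{L_mix},
\begin{align}
\label{QM}
Q_n(z)=\int_{\{\te\in K\}}B(\te)M_n(d\zeta).
\end{align}
By~\eqref{bad}, restricting this integral to $\cG$ changes it by $O(n^{-3}e^{-n\La_*})$. For $|\beta|\le\sqrt\ep$, we have $H(t)/(\sigma\sqrt{2\pi n})=B(\te)(1+O(\sqrt\ep))$. Lemmas~\ref{L_mix} and~\ref{L_loc} thus imply
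\begin{align}
\label{smooth}
\exn F_\beta(R_n-na)=\bigl(1+O(\Delta_n+\sqrt\ep)\bigr)Q_n(z)+O(n^{-3}e^{-n\La_*}).
\end{align}

To remove the smoothing, recall that $\Phi(-u-w)\le e^{-w^2/2}\Phi(-u)$ for $u,w\ge0$. Taking $w=\ep^{-1/2}$, we find that, for all $r\in\R$,
\[
F_{-\sqrt\ep}(r)-e^{-1/(2\ep)}F_0(r)\le\ind_{\{r\le0\}}\le\frac{F_{\sqrt\ep}(r)}{1-e^{-1/(2\ep)}}.
\]
So~\eqref{smooth} holds with $\pr(W_n\ge z)$ on its left-hand side. By~\eqref{lower}, its last term is $O(n^{-2})\pr(W_n\ge z)$. Therefore
\[
\pr(W_n\ge z)=\bigl(1+O(\Delta_n+\sqrt\ep+n^{-2})\bigr)Q_n(z).
\]
In Case~1, take $\cC=\cC_X$ and let first $n\to\infty$ and then $\ep\to0$. We have proved the following result.

\begin{theo}
\label{T_main}
Let $d\ge1$ be fixed and let $X$ satisfy~\eqref{H}. Then, uniformly in $z$ from any compact subset of $(z^*,1)$,
\[
\pr(W_n\ge z)=(1+o(1))Q_n(z),\quad n\to\infty,
\]
where $Q_n(z)$ is given by~\eqref{Q}.
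\end{theo}

In Case~2 we have $\sqrt\ep=1/n$, and the same relation gives a quantitative version.

\begin{theo}
\label{T_rate}
Let $\cC$ be a weakly compact u.a.c.\ set of distributions on $\R$, and let $z_1,z_2$ satisfy~\eqref{range}. There exist $C$ and $n_0$, depending only on $\cC,z_1,z_2$, such that
\[
\Bigl|\frac{\pr(W_n\ge z)}{Q_n(z)}-1\Bigr|\le\frac{Cd^2\ln^4n}{n}
\]
for all $n\ge n_0$, $d\le n^{1/2}/\ln^2n$, $z\in[z_1,z_2]$ and all $X\in\R^d$ of class~$\cC$. In particular, for any fixed $X$ with a density, the term $o(1)$ in Theorem~{\rm\ref{T_main}} is $O(n^{-1}\ln^4n)$.
\end{theo}

\begin{rema}
\label{R_class}
\rm
One class $\cC$ can serve for all dimensions. For centered multivariate Student distributions with a given number of degrees of freedom, it consists of a single law. The same is true for symmetric stable distributions of a given index that are not concentrated on a hyperplane. For centered log-concave densities, one can take the set of all log-concave laws on $\R$ with zero mean and unit variance. This set is compact, and its members have uniformly bounded densities and fourth moments. In all three examples, any $0<z_1\le z_2<1$ are admissible.
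\end{rema}

\section{On the pre-exponential factor}
\label{S4}

Now we fix $X$ satisfying~\eqref{H} and $z\in(z^*,1)$, and allow constants to depend on both. From~\eqref{lower}, \eqref{QM} and the bound for the mass of~$M_n$, we always have
\[
cn^{-1/2}\le e^{n\La_*}\pr(W_n\ge z)\le Cn^{d-1/2}
\]
for large $n$. To locate the factor within this range, we have to evaluate~$D_n$. The next lemma reduces this task to a weak convergence problem.

\begin{lemo}
\label{L_UI}
Let $\te_n\in K$, and let $A_n$ be non-singular matrices such that $A_nV_nA_n^\top$ converges in distribution under $\pr_{\te_n}$ to a matrix~$\cV$. If
\begin{align}
\label{UI}
\sup_n n\,\exn_{\te_n}\min\{\|A_nX\|^2,\|A_nX\|^r\}<\infty\quad\mbox{for some }r\in(1,2],
\end{align}
then $|\det A_n|\,D_n(\te_n)\to\exn\sqrt{\det\cV}<\infty$.
\end{lemo}

\noindent
{\em Proof.} By the Cauchy--Binet formula and Hadamard's inequality,
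\[
\det(A_nV_nA_n^\top)\le\prod_{j=1}^n(1+\|A_nX_j\|^2).
\]
Since $(1+x)^{r/2}\le1+\min\{x,x^{r/2}\}$ for $x\ge0$, independence and~\eqref{UI} show that the $r$th moments of $\sqrt{\det(A_nV_nA_n^\top)}$ are bounded. These variables are therefore uniformly integrable. \hfill$\Box$

\medskip

We will describe heavy tails by the following condition: $X$ has a density $f$ such that, for some $\al>0$ and a continuous positive function $f_\infty$ on the unit sphere,
\begin{align}
\label{R}
\|x\|^{d+\al}f(x)-f_\infty(x/\|x\|)\to0\quad\mbox{as }\|x\|\to\infty .
\end{align}
Multivariate Student distributions with $\al$ degrees of freedom satisfy~\eqref{R}, whatever their location and non-singular scale matrix.

For $\te\in K$, put $e_\te:=\te/\|\te\|$ and write $X=Ue_\te+Y$, where $U\in\R$ and $Y\in\te^\perp$. By Lemma~\ref{L_rate}, the tilting density in~\eqref{tilt} is at most $Ce^{-cU^2}$. So $\exn_\te e^{cU^2}\le C$ on~$K$. If $d\ge2$ and~\eqref{R} holds, then under $\pr_\te$ the vector $Y$ has the density
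\[
f_\te(y)=\frac1{\psi(\te,t)}\int_\R e^{-t(1-\|\te\|u)^2}f(ue_\te+y)\,du,\quad y\in\te^\perp,
\]
with $t=t(\te)$. For large $\|y\|$ we have $f(ue_\te+y)\le C\|y\|^{-d-\al}$ for all~$u$. By dominated convergence, uniformly in $\te\in K$,
\begin{align}
\label{ftheta}
f_\te(y)\sim c(\te)\frac{f_\infty(y/\|y\|)}{\|y\|^{d+\al}}\ \mbox{ as }\|y\|\to\infty,
\qquad c(\te):=\frac{\sqrt{\pi/t}}{\|\te\|\psi(\te,t)} .
\end{align}
Since $\te^\perp$ has dimension $d-1$, it follows that
\begin{align}
\label{tail}
\pr_\te(\|Y\|>x)\le Cx^{-1-\al},\quad x>0,\ \te\in K .
\end{align}
Thus tilting raises the tail index by exactly one. This is why the critical index is $\al=1$ rather than $\al=2$.

Let $\te_n\to\te$ in $K$. We distinguish three cases.

\medskip
\noindent
{\bf Case A:} $d=1$, or $\exn\|X\|^2<\infty$, or~\eqref{R} holds with $\al>1$. Set $b_n:=n^{1/2}$. By the above bounds, $\|X\|^2$ is uniformly integrable with respect to $\pr_\te$, $\te\in K$. Hence $V_n/n$ converges in $\pr_{\te_n}$-probability to $\Sigma(\te):=\exn_\te XX^\top$, which is positive definite by~\eqref{H}. Lemma~\ref{L_UI} with $A_n=n^{-1/2}I$ and $r=2$ gives
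\begin{align}
\label{Dlim}
\frac{D_n(\te_n)}{n^{1/2}b_n^{d-1}}\to\kappa(\te)\in(0,\infty),
\end{align}
where $\kappa(\te):=\sqrt{\det\Sigma(\te)}$.

\medskip
\noindent
{\bf Case B:} $d\ge2$ and~\eqref{R} holds with $\al=1$. Set $b_n:=(n\ln n)^{1/2}$. By~\eqref{tail}, both $n\pr_{\te_n}(\|Y\|>b_n)$ and $nb_n^{-4}\exn_{\te_n}(\|Y\|^4;\|Y\|\le b_n)$ are $O(1/\ln n)$. By~\eqref{ftheta},
\[
\frac n{b_n^2}\exn_{\te_n}(YY^\top;\|Y\|\le b_n)\to
\cV_\te:=\frac{c(\te)}2\int uu^\top f_\infty(u)\,du .
\]
The integral is with respect to the surface measure on the unit sphere of $\te^\perp$ (the counting measure if $d=2$). Chebyshev's inequality shows that $b_n^{-2}\sum_{j\le n}Y_jY_j^\top\to\cV_\te$ in probability. The limit is positive definite on~$\te^\perp$.

\medskip
\noindent
{\bf Case C:} $d\ge2$ and~\eqref{R} holds with $\al<1$. Set $b_n:=n^{1/(1+\al)}$. By~\eqref{ftheta} and~\eqref{tail}, outside any ball centered at the origin the measures $n\pr_{\te_n}(Y/b_n\in\cdot\,)$ converge weakly to the measure
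\[
\nu_\te(dy):=c(\te)f_\infty(y/\|y\|)\|y\|^{-d-\al}dy\quad\mbox{on }\te^\perp .
\]
So, outside any such ball, the point processes $\{Y_j/b_n\}_{j\le n}$ converge in distribution to a Poisson process $\{y_k\}$ with intensity $\nu_\te$ (see e.g.\ Theorem~5.3 in~\cite{Re07}). The small points are negligible, since by~\eqref{tail}
\[
nb_n^{-2}\exn_{\te_n}(\|Y\|^2;\|Y\|\le\de b_n)\le C\de^{1-\al},\quad\de>0 .
\]
Hence $b_n^{-2}\sum_{j\le n}Y_jY_j^\top$ converges in distribution to $\cV_\te:=\sum_ky_ky_k^\top$. As $\nu_\te$ is infinite and absolutely continuous on $\te^\perp$, the limit is a.s.\ positive definite on that space.

\medskip

In Cases B and C, let $A_n$ act as multiplication by $n^{-1/2}$ along $\te_n$ and by $b_n^{-1}$ on~$\te_n^\perp$. We have $n^{-1}\sum_{j\le n}U_j^2\to\exn_\te U^2$ in probability. By~\eqref{tail} and H\"older's inequality, $\exn_{\te_n}|U|\|Y\|\le C$. So the off-diagonal block of $A_nV_nA_n^\top$ has expected norm $O(n^{1/2}/b_n)=o(1)$. For $1<r<1+\al$, the function $\min\{x,x^{r/2}\}$ is subadditive, and so the expression under the supremum in~\eqref{UI} is at most
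\[
\exn_{\te_n}U^2+\frac n{b_n^2}\exn_{\te_n}(\|Y\|^2;\|Y\|\le b_n)+\frac n{b_n^r}\exn_{\te_n}(\|Y\|^r;\|Y\|>b_n).
\]
This is bounded in view of~\eqref{tail}. Lemma~\ref{L_UI} again yields~\eqref{Dlim}, now with
\[
\kappa(\te):=(\exn_\te U^2)^{1/2}\,\exn\sqrt{\det\cV_\te},
\]
the determinant being taken on $\te^\perp$.

In all three cases, \eqref{Dlim} holds for every convergent sequence in the compact set~$K$. This implies that $\kappa$ is continuous and that $D_n(\te)\sim\kappa(\te)n^{1/2}b_n^{d-1}$ uniformly on~$K$. Substituting this into Theorem~\ref{T_main}, we arrive at the following assertion.

\begin{theo}
\label{T_pref}
Let $X$ satisfy~\eqref{H} and $z\in(z^*,1)$. In each of Cases~{\rm A--C}, with the respective $b_n$ and~$\kappa$,
\[
\pr(W_n\ge z)\sim b_n^{d-1}\int_Kw(\te)e^{-n\La(\te)}d\te,\qquad
w(\te):=\frac{(t(\te)/\pi)^{d/2}\kappa(\te)}{\sqrt{2\pi}\,t(\te)\sigma(\te)},
\]
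and the function $w$ is continuous and positive on $K$.
\end{theo}

\begin{coro}
\label{C1}
Assume the conditions of Theorem~{\rm\ref{T_pref}}.

{\rm (i)} Suppose that $\La$ has a unique minimum point $\te_0$, is twice continuously differentiable near it, and has a positive definite Hessian $\La''(\te_0)$. Then
\[
\pr(W_n\ge z)\sim\frac{(2\pi)^{d/2}w(\te_0)}{\sqrt{\det\La''(\te_0)}}
\Bigl(\frac{b_n}{\sqrt n}\Bigr)^{d-1}\frac{e^{-n\La_*}}{\sqrt n}.
\]

{\rm (ii)} Suppose that $d=1$ or that $X$ is spherically symmetric. Then there are an integer $k\ge1$ and $C>0$ such that
\[
\pr(W_n\ge z)\sim Cb_n^{d-1}n^{-1/(2k)}e^{-n\La_*}.
\]
In the symmetric case, $\pr(W_n\ge z)\sim C'b_n^{d-1}\pr(W_n^{(1)}\ge z)$ with some $C'>0$, where $W_n^{(1)}$ is the statistic formed from the first coordinates of the~$X_j$.
\end{coro}

\noindent
{\em Proof.} Part (i) follows by Laplace's method. For (ii), first let $d=1$. In a small complex neighborhood of a point $(\te,t)$ with $\te\ne0$, $t>0$, the function $e^{-t(1-\te x)^2}$ is bounded uniformly in $x\in\R$. So $\psi$ is analytic there. By the implicit function theorem, $\La$ is analytic on the open set $\{\La<\infty\}$. It tends to infinity at the ends of each component of that set and hence is not constant on any of them. Its minimum points are therefore isolated and, as they form a compact set, finite in number. Each is a zero of $\La-\La_*$ of finite even order. Laplace's method gives the claim, $2k$ being the largest of these orders.

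For a spherically symmetric $X$, one has $\La(\te)=\La^{(1)}(\|\te\|)$, where the even function $\La^{(1)}$ corresponds to the first coordinate of~$X$. In polar coordinates, the same argument applies with the same $k$ and~$\La_*$. \hfill$\Box$

\medskip

For instance, for the standard Student distribution with $\al$ degrees of freedom and any $z\in(0,1)$, each additional dimension multiplies the LD probability by a factor of order $n^{1/2}$ if $\al>1$, of order $(n\ln n)^{1/2}$ if $\al=1$, and of order $n^{1/(1+\al)}$ if $\al<1$. The next example shows that the conditions of Corollary~\ref{C1}(i) can also be met in Cases~B and~C.

\medskip
\noindent
{\bf Example.} Let $d\ge2$, $m\in\R^d\setminus\{0\}$ and $\|m\|(1+\|m\|^2)^{-1/2}<z<1$. Let $X$ have the law $(1-\ep)N(m,I)+\ep P_\al$, where $P_\al$ is the standard Student law with $\al\le1$ degrees of freedom. We claim that Corollary~\ref{C1}(i) applies for all small enough $\ep\ge0$.

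First let $\ep=0$. Put $r:=1/\|\te\|$, $s:=\ip{m}{e_\te}$, $u:=2t\|\te\|^2$ and $\gamma=\gamma(u):=1-a(1+u)$. A Gaussian integration gives, whenever $\gamma>0$,
\begin{align*}
2\la(\te,t)&=\ln(1+u)+\frac{u(r-s)^2}{1+u}-aur^2\\
&=G(u)+\frac{au}{\gamma}(\|m\|^2-s^2)+\frac{u\gamma}{1+u}\Bigl(r-\frac s\gamma\Bigr)^2,
\end{align*}
where $G(u):=\ln(1+u)-au\|m\|^2/\gamma(u)$. The condition on $z$ means that $G'(0)>0$, and $G(u)\to-\infty$ as $u\uparrow1/a-1$. So $G$ attains its maximum on $(0,1/a-1)$ at some~$u_0$. Let $\gamma_0:=\gamma(u_0)$, and let $\te_0$ be the point with $s=\|m\|$ and $r=\|m\|/\gamma_0$. At $\te=\te_0$, the derivative of the above expression in $u$ vanishes at~$u_0$. By concavity, $2\La(\te_0)=G(u_0)$. Choosing $u=u_0$ for an arbitrary $\te\ne0$, we get
\[
\La(\te)-\La(\te_0)\ge c(\|m\|^2-s^2)+c(r-s/\gamma_0)^2 .
\]
The right-hand side vanishes only at $\te_0$ and is at least $c'\|\te-\te_0\|^2$ near it, with $c'>0$. So the minimum is unique and non-degenerate.

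Now $\psi$ is linear in $\ep$ and smooth in $\te\ne0$, $t>0$ (for $P_\al$, see the proof of Corollary~\ref{C1}). By the implicit function theorem, $\La$ is smooth in $(\ep,\te)$ near $(0,\te_0)$. Apply the proof of Lemma~\ref{L_rate} to the class of unit projections of all the mixtures with $\ep\in[0,1]$. It shows that $\La$ is jointly continuous in $(\ep,\te)$ and that its minimum points stay in a bounded set. They must therefore tend to $\te_0$ as $\ep\to0$. For small $\ep$, the Hessian is positive definite on a fixed ball around $\te_0$, and the claim follows.

In particular, an arbitrarily small Cauchy contamination of $N(m,I)$ changes the order of the pre-exponential factor from $n^{-1/2}$ to $n^{-1/2}(\ln n)^{(d-1)/2}$.

\medskip

In conclusion, we evaluate $D_n$ in growing dimension. Return to the setting of Theorem~\ref{T_rate}, with constants depending only on $\cC,z_1,z_2$, and assume that $\sup_{\eta\in\cC}\exn\eta^4<\infty$. Let $\te\in K$, and scale a vector $u\ne0$ so that $\ip{u}{X}\in\cC$. The density in~\eqref{tilt} is bounded, so $\exn_\te\ip{u}{X}^4\le C$ and, by~\eqref{small}, $\exn_\te\ip{u}{X}^2\ge c$. Hence the coordinates of $Z:=\Sigma(\te)^{-1/2}X$ have bounded fourth moments under~$\pr_\te$, and $\exn_\te\|Z\|^4\le Cd^2$.

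Let $\Gamma:=n^{-1}\sum_{j\le n}Z_jZ_j^\top-I$, and denote by $\|\Gamma\|$ its Hilbert--Schmidt norm. Then $\exn_\te\Gamma=0$, while $\exn_\te\|\Gamma\|^2$ and $\exn_\te(\tr\Gamma)^2$ are $O(d^2/n)$. By the Cauchy--Binet formula,
\[
\exn_\te\det(I+\Gamma)=n^{-d}\binom nd d!\le1 .
\]
On the event $E:=\{\|\Gamma\|\le1/2\}$ we have $\ln\det(I+\Gamma)\ge\tr\Gamma-\|\Gamma\|^2$, and so
\[
\sqrt{\det(I+\Gamma)}\ge1+\tfrac12(\tr\Gamma-\|\Gamma\|^2).
\]
Further, $\pr_\te(E^c)=O(d^2/n)$. By the Cauchy--Schwarz inequality, $\exn_\te(\tr\Gamma;E)=-\exn_\te(\tr\Gamma;E^c)=O(d^2/n)$. Thus $\exn_\te\sqrt{\det(I+\Gamma)}=1+O(d^2/n)$, that is,
\[
D_n(\te)=n^{d/2}\sqrt{\det\Sigma(\te)}\,(1+O(d^2/n)).
\]
This proves our last result, which by Remark~\ref{R_class} covers all centered log-concave densities.

\begin{theo}
\label{T_high}
Under the conditions of Theorem~{\rm\ref{T_rate}}, assume in addition that $\sup_{\eta\in\cC}\exn\eta^4<\infty$. Then, uniformly over the range specified in that theorem,
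\[
\pr(W_n\ge z)=\Bigl(1+O\Bigl(\frac{d^2\ln^4n}n\Bigr)\Bigr)
\int_K\Bigl(\frac{nt(\te)}\pi\Bigr)^{d/2}
\frac{\sqrt{\det\Sigma(\te)}\,e^{-n\La(\te)}}{t(\te)\sigma(\te)\sqrt{2\pi n}}\,d\te .
\]
\end{theo}

\end{document}
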